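\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vspan}{span}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\PCAO}{\textsc{PCA with Outliers}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\begin{minipage}{0.92\linewidth}
\textsc{#1}\\[2pt] \emph{Input:} #2\\ \emph{Task:} #3\end{minipage}}\end{center}}

\title{A Short Proof of the Lower Bound for PCA with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In principal component analysis (PCA) with outliers, one discards $k$ of $n$ given points in $\mathbb{R}^d$ and fits an $r$-dimensional subspace to the rest. Fomin, Golovach, Panolan and Simonov proved that, under the Exponential Time Hypothesis, no constant-factor approximation runs in time $f(d)\cdot N^{o(d)}$, where $N$ is the bitsize of the input matrix. We give a short proof of their theorem. It replaces their perturbation analysis by a single count of the points lying in a subspace. It also starts from 3-SAT itself, so it needs neither the lower bound for \textsc{Clique} nor the Sparsification Lemma. Its one algebraic ingredient is that Vandermonde matrices are nonsingular.
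\end{abstract}

\section{Introduction}

\noindent\textbf{Problem statement and motivation.}
PCA finds the $r$-dimensional subspace that minimizes the sum of squared distances to the rows of a data matrix. A single corrupted row can move this subspace arbitrarily, so it is natural to let the algorithm ignore some rows of its choice. Writing $\|\cdot\|_F$ for the Frobenius norm, we arrive at the following problem.

\defproblem{PCA with Outliers}{A matrix $M\in\mathbb{R}^{n\times d}$ and nonnegative integers $r$ and $k$.}{Minimize $\|M-L-S\|_F^2$ over all $L,S\in\mathbb{R}^{n\times d}$ such that $\rank(L)\le r$ and at most $k$ rows of $S$ are non-zero.}

Fomin, Golovach, Panolan and Simonov~\cite{FGPS} reduced this problem to $n^{\Oh(d^2)}$ instances of ordinary PCA. The result that they call their main theorem~\cite[Theorem~2]{FGPS} is a lower bound: under the Exponential Time Hypothesis (ETH), the exponent cannot be made $o(d)$, even for constant-factor approximation. This lower bound is the subject of the present paper.

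\medskip
\noindent\textbf{Related work.}
The proof in~\cite{FGPS} is a reduction from \textsc{Multicolored Clique} in which a clique yields a solution of small but positive cost. To recover a clique from a cheap solution, it has to control approximate linear dependencies. This takes Weyl's perturbation bound, an estimate for the inverse of a perturbed matrix, and three elimination arguments with error terms.

Several papers treat the zero-cost case, known as robust subspace recovery. Hardt and Moitra~\cite{HM} proved it hard under the Small Set Expansion conjecture by representing an edge of a graph as a combination of the unit vectors of its endpoints. Bhaskara and Kumar~\cite{BK} applied this encoding to \PCAO{} and pointed out that hardness at cost zero excludes every multiplicative approximation. In these reductions $d$ is the number of vertices, which is too large for our purpose. Dahiya, Fomin, Panolan and Simonov~\cite{DFPS} continued the parameterized study of the problem.\footnote{As we recall it, \cite{DFPS} includes a reduction from \textsc{Clique} to the zero-cost case. We have not been able to compare the constructions, and we claim no priority for the graph case $q=2$ of Claim~\ref{cl:main}.}

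Lower bounds in terms of $d$ are known for two neighboring problems. Giannopoulos, Knauer and Rote~\cite[Section~5]{GKR} obtained one for satisfying as many linear equations as possible, by counting vertex equations and edge equations in a reduction from \textsc{Clique}. That problem is dual to fitting a hyperplane, although their instances would need extra work here to exclude solutions at infinity. For testing whether points are in general position, one can combine the modified moment curve of Khachiyan~\cite{Kha} and Erickson~\cite{Eri} with the hardness of $d$-SUM, proved by P\u{a}tra\c{s}cu and Williams~\cite{PW} by way of 1-in-3-SAT. Like~\cite{FGPS}, both routes start from an earlier lower bound whose standard proof relies on the Sparsification Lemma~\cite{IPZ}.

\medskip
\noindent\textbf{Our results.}
We prove the main theorem of~\cite{FGPS} in full, directly from the definition of ETH. We place the vertices of a hypergraph on the moment curve, repeat each of them many times, and represent each edge by the sum of its vertices. The repetitions force a good subspace to be spanned by $r$ vertices. General position then ensures that the edges in this subspace are exactly the edges on those vertices. The same argument gives the $\mathsf{W}[1]$-hardness corollary of~\cite{FGPS}.

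Sums of vertex vectors and the use of cost zero come from~\cite{HM,BK}. Counting vertex and edge objects follows~\cite{GKR}, and repeated rows already serve as weights in~\cite{FGPS}. The passage from formulas to hypergraphs is the split-and-list method of Williams~\cite{Wil}, in the hypergraph form of Lincoln, Vassilevska Williams and Williams~\cite{LVW}; we include its short proof. Our contribution is the combination, which works in dimension $r+3$ and has no error terms. It handles triples as easily as pairs, and this is what makes sparsification unnecessary.

\section{ETH lower bound}

As in~\cite[Section~3]{FGPS}, we use ETH~\cite{IPZ} in the following form: for some $\delta>0$, no algorithm decides the satisfiability of 3-CNF formulas $\varphi$ with $\nu$ variables in time $2^{\delta\nu}|\varphi|^{\Oh(1)}$.

Let $\Opt(M,r,k)$ denote the minimum cost of an instance. The minimum is attained, since each of the finitely many choices of outliers leaves an instance of ordinary PCA. An \emph{$\omega$-approximation algorithm} returns a feasible pair $(L,S)$ of cost at most $\omega\cdot\Opt(M,r,k)$. Rows of a matrix are always counted with multiplicity. We begin with two elementary facts.

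\begin{lemma}\label{lem:zero}
$\Opt(M,r,k)=0$ if and only if some linear subspace of dimension at most $r$ contains at least $n-k$ rows of $M$.
\end{lemma}

\begin{proof}
If $M=L+S$ with $(L,S)$ feasible, take the row space of $L$. Conversely, given such a subspace, obtain $L$ from $M$ by zeroing the rows outside it, and put $S=M-L$.
\end{proof}

For an integer $v$, let $x_v=(1,v,v^2,\ldots,v^{d-1})\in\mathbb{R}^d$. For a set $K$ of integers, let $U_K=\vspan\{x_v : v\in K\}$.

\begin{lemma}\label{lem:moment}
Let $K$ and $e$ be sets of integers with $|K|+|e|\le d$. Then $\dim U_K=|K|$, and $\sum_{v\in e}x_v\in U_K$ if and only if $e\subseteq K$.
\end{lemma}

\begin{proof}
The vectors $x_v$ with $v\in K\cup e$ are distinct rows of a nonsingular $d\times d$ Vandermonde matrix. They are therefore linearly independent, which gives both statements.
\end{proof}

We now prove the lower bound.

\begin{theorem}[{\cite[Theorem~2]{FGPS}}]\label{thm:main}
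Assume ETH. Let $\omega\ge1$ and let $f$ be any function. Then \PCAO{} has no $\omega$-approximation algorithm running in time $f(d)\cdot N^{o(d)}$, where $N$ is the bitsize of $M$.
\end{theorem}

\begin{proof}
We go through the following problem, with $q=3$. The case $q=2$ will give Corollary~\ref{cor:w1}, so we describe the construction for $q\in\{2,3\}$.

\defproblem{$q$-Hyperclique}{A vertex set $V=\{1,\ldots,s\}$, a family $E$ of $q$-element subsets of $V$ called edges, and an integer $r\ge q$.}{Decide whether there is an \emph{$r$-clique}, that is, a set of $r$ vertices all of whose $q$-element subsets are edges.}

Let $m=|E|$. We may assume that $m\ge\binom rq$ and $s\ge r$, since otherwise the answer is no. Put $d=r+q$, and let the rows of $M$ be
\begin{itemize}
\item $m$ copies of $x_v$ for every vertex $v\in V$, and
\item one copy of $\sum_{v\in e}x_v$ for every edge $e\in E$.
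\end{itemize}
Thus $M$ has $n=sm+m$ rows. Define $k\ge0$ by
\[
n-k=rm+\binom rq .
\]

\begin{claim}\label{cl:main}
$\Opt(M,r,k)=0$ if and only if $(V,E)$ has an $r$-clique.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:main}]
Let $K$ be a set of $r$ vertices. By Lemma~\ref{lem:moment}, the subspace $U_K$ has dimension $r$ and contains exactly
\[
rm+|\{e\in E: e\subseteq K\}|
\]
rows of $M$. This number reaches $n-k$ if and only if $K$ is a clique.

By Lemma~\ref{lem:zero}, it remains to show that every subspace $U$ of dimension at most $r$ that contains at least $n-k$ rows has the form $U_K$. Such a subspace contains more than $rm$ rows, and at most $m$ of them come from edges. Hence more than $(r-1)m$ come from vertices, so $U\supseteq U_K$ for some set $K$ of $r$ vertices. Comparing dimensions gives $U=U_K$.
\end{proof}

The matrix $M$ has $\Oh(s^4)$ rows, at most $s+3$ columns, and integer entries of $\Oh(s\log s)$ bits. It can therefore be built in time polynomial in $s$, with an exponent independent of $r$.

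Suppose that an $\omega$-approximation algorithm runs in time $f(d)\cdot N^{g(d)}$, where $f\ge1$, $g\ge0$ and $g(d)=o(d)$. Its output has cost zero exactly when the optimum is zero.\footnote{This test does not depend on how the entries of $L$ and $S$ are represented. By Lemma~\ref{lem:zero}, it suffices to check whether the rows of $M$ at which $S$ vanishes have rank at most $r$, which takes time polynomial in $N$.} By Claim~\ref{cl:main}, we can then solve \textsc{3-Hyperclique} in time
\begin{equation}\label{eq:time}
f(r+3)\cdot s^{h(r)},\qquad\text{where } h(r)=c\,(1+g(r+3))=o(r)
\end{equation}
and $c\ge3$ is an absolute constant.

To contradict ETH, take any $\delta>0$ and fix $r\ge3$ with $h(r)\le\delta r$. Let $\varphi$ be a 3-CNF formula with $\nu\ge r$ variables. Split the variables into $r$ nonempty blocks of size at most $\lceil\nu/r\rceil$. Create a vertex for every block and every truth assignment to that block, so that $s\le 2r\cdot2^{\nu/r}$. Three vertices form an edge if they come from three different blocks and there is no clause all of whose literals are set to false by their combined assignment. This hypergraph can be built in time $s^3|\varphi|^{\Oh(1)}$.

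The restrictions of a satisfying assignment to the blocks form an $r$-clique. Conversely, any two vertices of an $r$-clique lie in a common edge, so the clique has one vertex from each block and assigns a value to every variable. A clause meets at most three blocks. If it were false under this assignment, some three vertices of the clique would not form an edge. Hence $\varphi$ is satisfiable if and only if there is an $r$-clique.

Since $r$ is a constant, \eqref{eq:time} lets us decide the satisfiability of $\varphi$ in time
\[
2^{h(r)\nu/r}\,|\varphi|^{\Oh(1)}\le 2^{\delta\nu}\,|\varphi|^{\Oh(1)}.
\]
As $\delta>0$ was arbitrary, ETH fails.\footnote{ETH is sometimes stated as the absence of a single $2^{o(\nu)}$-time algorithm for 3-SAT. For computable $f$, as in~\cite[Theorem~2]{FGPS}, the proof covers this form too. For large $\nu$, take the largest integer $r\in[3,\sqrt{\nu}]$ such that the computation of $f(r+3)$ halts within $\nu$ steps with a value at most $\nu$. Then $r\to\infty$ as $\nu\to\infty$, and $s=2^{\Oh(\nu/r)}$, so \eqref{eq:time} is $2^{o(\nu)}$.}
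\end{proof}

The problem \textsc{2-Hyperclique} is \textsc{Clique}, which is $\mathsf{W}[1]$-hard when parameterized by $r$~\cite{DF}. For $q=2$ our construction takes polynomial time and has $d=r+2$. Claim~\ref{cl:main} therefore also gives the second lower bound of~\cite{FGPS}.

\begin{corollary}[{\cite[Corollary~1]{FGPS}}]\label{cor:w1}
Assume $\mathsf{FPT}\ne\mathsf{W}[1]$. Let $\omega\ge1$ and let $f$ be a computable function. Then \PCAO{} has no $\omega$-approximation algorithm running in time $f(d)\cdot N^{\Oh(1)}$.
\end{corollary}

\end{document}
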